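\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{cite}

\newcommand{\F}{{\mathcal F}}
\renewcommand{\L}{{\mathcal L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Scalarization Gap Theorem using a Rotating Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the question of how many Pareto-optimal points of a random sample
are missed by every weighted sum of the criteria. For a broad class of
densities on $[0,1]^d$, the \emph{Scalarization Gap Theorem} of Hsiao, Xu,
Calder, and Hero places the asymptotic fraction between $(d-1)/(4d-2)$ and
$1-d!/d^d$. We give a short, self-contained proof under the same hypotheses.
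Its main step is to rotate a line about the center of a rectangle until it
meets a sample point. The line always cuts off half of the area, so a union
bound suffices. One change of variables then yields all of the asymptotics.
The argument also raises the lower bound to $1/4$ for every $d\geq2$.
\end{abstract}

\begin{IEEEkeywords}
Pareto front, linear scalarization, scalarization gap, random convex hull,
central symmetry
\end{IEEEkeywords}

\section{Introduction}
\label{intro}

Items that are scored under several criteria are often compared by
\emph{linear scalarization}, that is, by minimizing a non-negative weighted
sum of the scores. Some Pareto-optimal items are not selected by any choice of
weights. In their work on multi-criteria anomaly detection, Hsiao et
al.~\cite{hsiao2016} proved that, for a random sample from the unit hypercube,
such items make up a positive fraction of the Pareto front. They named this
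result the Scalarization Gap Theorem.

The main difficulty is to bound from above the probability that a given point
$x$ is optimal for \emph{some} weights. The proof in \cite{hsiao2016} attaches
$d$ pyramids to the box below $x$ and computes their volumes. It shows by an
explicit convex combination that samples in any two pyramids rule out $x$, and
then applies inclusion--exclusion. The resulting probabilities are integrated
by means of two asymptotic integral formulas and three
$\varepsilon$--$\delta$ localization arguments.

We work instead with a single box that is \emph{centered} at $x$ in the first
two coordinates. If $x$ is optimal for some weights, then a line through the
center cuts off an empty half of the box. Turn this line until it is vertical
or meets a sample point. If $\tau$ is the expected number of samples that
dominate $x$, the two outcomes have limiting probabilities at most $e^{-2\tau}$
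and $\tau e^{-2\tau}$. We show that the fraction of the front found by
scalarization is bounded by integrating over $\tau$, so it is at most
\[
\int_0^\infty(1+\tau)e^{-2\tau}\,d\tau=\frac34 .
\]
The pyramids, the convex hull, and inclusion--exclusion are not needed, and
the constant is smaller than the bound $(3d-1)/(4d-2)$ of \cite{hsiao2016}.
The integration over $\tau$ is justified by one exact identity and Fatou's
lemma, which replace both the asymptotic formulas and the localization.

Section~\ref{related} reviews earlier work and identifies the ideas taken from
it. Section~\ref{theory} sets up the model and states the results, and
Section~\ref{con} concludes. The Appendix contains the complete proofs.

\section{Related work}
\label{related}

\subsection{Random Pareto fronts}

Barndorff-Nielsen and Sobel \cite{nielsen1966} found the expected size of the
Pareto front of a uniform sample from the hypercube. Baryshnikov
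\cite{baryshnikov2000} and Bai et al.~\cite{bai2005} proved central limit
theorems for it. Hsiao et al.~bounded the scalarization gap first for uniform
samples in the square \cite{hsiao2012}, and then in the generality treated
here \cite{hsiao2016}. We know of no other proof in that generality. We keep
two of their steps: the standard conditioning on one sample point, and the
empty simplex in Lemma~\ref{lem:lower}.

\subsection{Random convex hulls}

The points found by scalarization are almost surely vertices of the convex
hull of the sample. For \emph{uniform} samples, sharp asymptotics for the
expected number of vertices are due to R\'enyi and Sulanke \cite{renyi1963}
for polygons, Affentranger and Wieacker \cite{affentranger1991} for simple
polytopes, and B\'ar\'any and Buchta \cite{barany1993} for all polytopes.
Calka and Yukich \cite{calka2017} obtained the scaling limit near a corner.
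In the uniform case these results are more precise than ours, but they take
considerably more work, and we use none of them.

Our tools do have precedents in this literature. B\'ar\'any and Larman
\cite{barany1988} bounded the probability that $x$ lies outside a random
polytope by restricting the sample to a region symmetric about $x$, the
Macbeath region, where Wendel's theorem \cite{wendel1962} applies.
Lemma~\ref{lem:upper} adapts this idea to two coordinates and non-negative
weights. Its sum over the point that stops the line follows the way edges are
counted in \cite{renyi1963}. Logarithmic coordinates like those in
Proposition~\ref{prop:average} appear in
\cite{baryshnikov2000,bai2005,calka2017}. The contribution of this paper is to
combine these devices into a short proof of the gap theorem with a better
constant.

\section{Pareto fronts and the scalarization gap}
\label{theory}

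\subsection{The random model}

Fix $d$, and let $Y_1,\dots,Y_n$ be independent points of $[0,1]^d$ with a
common density $f$. Throughout the paper we make the assumption of
\cite{hsiao2016}:
\begin{equation}\label{eq:assume}
0<\sigma\leq f\leq M<\infty,\quad f\text{ is continuous at }0.
\end{equation}
A point $y$ \emph{dominates} $x$ if $y\neq x$ and $y_i\leq x_i$ for all $i$.
The \emph{Pareto front} $\F^n$ consists of the sample points that no other
sample point dominates. The points found by scalarization form the set
\[
\L^n=\bigcup_{\alpha\in\R^d_+\setminus\{0\}}\
\argmin_{y\in\{Y_1,\dots,Y_n\}}\alpha\cdot y,
\]
where $\R_+=[0,\infty)$. The weight $\alpha=0$, which would select every
point, is excluded, as it implicitly is in \cite{hsiao2016}. We write $K_n$
and $L_n$ for the sizes of $\F^n$ and $\L^n$, and put
\[
c_{n,d}=\frac{(\log n)^{d-1}}{(d-1)!}.
\]
Since $d$ is fixed, $o(c_{n,d})$ means the same as $o((\log n)^{d-1})$.

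\subsection{Bounds on the gap}

We start with the size of the front. This is Theorem~1 of \cite{hsiao2016},
which we prove again.

\begin{theorem}\label{thm:K}
Under \eqref{eq:assume}, $E(K_n)/c_{n,d}\to1$ as $n\to\infty$.
\end{theorem}

The next statement strengthens Theorem~2 of \cite{hsiao2016}.

\begin{theorem}\label{thm:L}
Under \eqref{eq:assume}, for $d\geq2$ and $n\to\infty$,
\[
\frac{d!}{d^d}-o(1)\leq\frac{E(L_n)}{c_{n,d}}\leq\frac34+o(1).
\]
\end{theorem}

Both theorems are proved in the Appendix. The main result follows from them.

\begin{theorem*}[Scalarization Gap Theorem]
Under \eqref{eq:assume}, as $n\to\infty$,
\[
\frac{d-1}{4d-2}-o(1)\leq\frac{E(K_n-L_n)}{c_{n,d}}
\leq1-\frac{d!}{d^d}+o(1).
\]
For $d\geq2$, the constant on the left can be raised to $1/4$.
\end{theorem*}

\begin{proof}
For $d\geq2$, subtract the bounds of Theorem~\ref{thm:L} from the limit in
Theorem~\ref{thm:K}, and note that $\frac{d-1}{4d-2}<\frac14$. For $d=1$, we
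have $K_n=L_n=1$ and both constants vanish.
\end{proof}

On the basis of simulations, Hsiao et al.~\cite{hsiao2016} suggested that the
missed fraction tends to $1$ as the number of criteria grows. A few more lines
confirm this in the present model, when $n\to\infty$ first and $d\to\infty$
afterwards. This supplement plays no part in the proof of the gap theorem.

\begin{theorem}\label{thm:large}
Under \eqref{eq:assume}, for $d\geq2$ and $n\to\infty$,
\[
\frac{E(K_n-L_n)}{c_{n,d}}\geq1-\frac{2(1+\log d)}{d+1}-o(1).
\]
\end{theorem}

\section{Conclusion}
\label{con}

We have reduced the Scalarization Gap Theorem to the integrals of three
elementary functions: $e^{-\tau}$ for the Pareto front, and
$e^{-\tau d^d/d!}$ and $(1+\tau)e^{-2\tau}$ for the two bounds on
scalarization. The last of these comes from a planar argument that is the same
in every dimension. We do not claim that the resulting constants are sharp. It
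would be interesting to find an equally short argument for the exact
asymptotics of $E(L_n)$.

\appendix

After some notation and one proposition, we prove Theorems~\ref{thm:K},
\ref{thm:L}, and~\ref{thm:large} in turn. Theorem~\ref{thm:K} is trivial for
$d=1$, so let $d\geq2$ and $n\geq3$.

Let $\mu$ be the law of $Y_1$, and let $|A|$ denote the volume of $A$. Call a
set \emph{vacant} if it contains none of $Y_2,\dots,Y_n$. For $x\in(0,1)^d$,
let $(0,x)=\prod_i(0,x_i)$, a box of volume $v(x)=x_1\cdots x_d$. Let $q_n(x)$
and $p_n(x)$ be the probabilities that $Y_1\in\F^n$ and that $Y_1\in\L^n$,
respectively, given $Y_1=x$. By linearity of expectation,
\[
E(K_n)=n\int q_n\,d\mu,\qquad E(L_n)=n\int p_n\,d\mu.
\]
Every point of $(0,x)$ beats $x$ for all weights. Up to a null set, these are
also exactly the points that dominate $x$. Hence
\begin{equation}\label{eq:dom}
p_n(x)\leq q_n(x)=\bigl(1-\mu((0,x))\bigr)^{n-1}\leq e^{-\sigma nv(x)/2}.
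\end{equation}

By a \emph{corner limit} we mean that $n\to\infty$ while $x\in(0,1)^d$ varies
with $n$ in such a way that
\[
x\to0\quad\text{and}\quad nf(0)v(x)\to\tau\in(0,\infty).
\]
In a corner limit, $f\to f(0)$ uniformly on the dilated box $(0,d\cdot x)$.
So for fixed $a>0$ and $k\in\{1,2\}$,
\begin{equation}\label{eq:void}
n\mu(A)\to a\tau\quad\text{and}\quad(1-\mu(A))^{n-k}\to e^{-a\tau},
\end{equation}
uniformly over measurable $A\subset(0,d\cdot x)$ with $|A|=a\,v(x)$.

\begin{proposition}\label{prop:average}
Let $(g_n)$ be either $(p_n)$ or $(q_n)$, and let $h$ be integrable on
$(0,\infty)$. If $\limsup g_n(x)\leq h(\tau)$ in every corner limit, then
\[
\limsup_{n\to\infty}\frac{n}{c_{n,d}}\int g_n\,d\mu
\leq\int_0^\infty h(\tau)\,d\tau.
\]
The same holds with $\liminf$ and $\geq$ in both places.
\end{proposition}

\begin{proof}
Write $x_i=e^{-sw_i}$, with $s>0$ and $w$ in the simplex
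$\Delta=\{w:w_i>0,\ \sum_iw_i=1\}$. These are polar coordinates for
$(-\log x_i)_i$, and the volume element is
$e^{-s}\frac{s^{d-1}}{(d-1)!}\,ds\,dw$, where $dw$ is the uniform probability
measure on $\Delta$. Setting $t=ne^{-s}=nv(x)$ gives the identity
\begin{multline*}
\frac{n}{c_{n,d}}\int g_n\,d\mu\\
=\int_\Delta\int_0^n\Bigl(1-\frac{\log t}{\log n}\Bigr)^{d-1}
f(x)g_n(x)\,dt\,dw,
\end{multline*}
where $x_i=(t/n)^{w_i}$. Extend the integrand by zero to $t\geq n$. By
\eqref{eq:dom}, it lies between $0$ and the integrable function
$M(1+|\log t|)^{d-1}e^{-\sigma t/2}$. For fixed $t$ and $w$, letting
$n\to\infty$ is a corner limit with $\tau=f(0)t$, in which the factor
multiplying $g_n(x)$ tends to $f(0)$. Fatou's lemma, in its reverse form for
the $\limsup$, now gives both claims, since
$\int_0^\infty f(0)h(f(0)t)\,dt=\int_0^\infty h(\tau)\,d\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
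By \eqref{eq:dom} and \eqref{eq:void}, $q_n(x)\to e^{-\tau}$ in every corner
limit. Apply Proposition~\ref{prop:average}, with
$\int_0^\infty e^{-\tau}\,d\tau=1$.
\end{proof}

Theorem~\ref{thm:L} requires one lemma for each of its two bounds.

\begin{lemma}\label{lem:upper}
In every corner limit,
\[
\limsup p_n(x)\leq(1+\tau)e^{-2\tau}.
\]
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[gray!20] (0,0)--(3,0)--(1,4)--(0,4)--cycle;
\draw (0,0) rectangle (4,4);
\draw[dotted] (2,0)--(2,4) (0,2)--(4,2);
\draw[dashed] (0,2.8)--(4,1.2);
\draw[thick] (1,4)--(3,0);
\draw[->] (0.85,2.55) to[bend left=15] (1.35,3.03);
\fill (2,2) circle (2pt) node[above right] {$x$};
\fill (1.4,3.2) circle (2pt) node[right] {$Y_j$};
\fill (2.7,3.4) circle (1.4pt);
\fill (3.4,2.5) circle (1.4pt);
\fill (3.5,1.7) circle (1.4pt);
\node at (1,0.9) {$H_{\theta(Y_j)}$};
\node[right] at (4,3.8) {$Q$};
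\end{tikzpicture}
\caption{The first two coordinates in Lemma~\ref{lem:upper}. The dashed line
turns about $x$ until it is vertical or meets a sample point in the upper left
quarter $B$. The half of $Q$ on its lower left side stays vacant.}
\label{fig:rotate}
\end{figure}

\begin{proof}
For $0\leq\theta\leq1$, define (see Fig.~\ref{fig:rotate})
\begin{align*}
Q&=(0,2x_1)\times(0,2x_2)\times\textstyle\prod_{i\geq3}(0,x_i),\\
\ell_\theta(y)&=\theta(y_1-x_1)+(1-\theta)(y_2-x_2),\\
H_\theta&=\{y\in Q:\ell_\theta(y)<0\}.
\end{align*}
Reflecting $(y_1,y_2)$ through $(x_1,x_2)$ preserves $Q$ and changes the sign
of $\ell_\theta$, so $|H_\theta|=2v(x)$ for every $\theta$. The quarter
$B=H_1\setminus H_0$ has volume $v(x)$. For $y\in B$, let $\theta(y)\in[0,1)$
be the unique zero of $\theta\mapsto\ell_\theta(y)$.

Suppose that $Y_1=x$ is optimal for the weights $\alpha$. Choose $\theta$ with
$(\alpha_1,\alpha_2)=(\alpha_1+\alpha_2)(\theta,1-\theta)$. Since
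$\alpha\neq0$, every $y\in H_\theta$ satisfies
\[
\alpha\cdot(y-x)=(\alpha_1+\alpha_2)\ell_\theta(y)
+\sum_{i\geq3}\alpha_i(y_i-x_i)<0.
\]
Thus $H_\theta$ is vacant, which means that $\ell_\theta(Y_j)\geq0$ for all
$j\geq2$ with $Y_j\in Q$.

These finitely many inequalities are affine in $\theta$. Increase $\theta$ as
far as they allow within $[0,1]$. Either we reach $\theta=1$, or we stop
earlier at the zero of a strictly decreasing function
$\theta\mapsto\ell_\theta(Y_j)$. In the second case
$\ell_1(Y_j)<0\leq\ell_0(Y_j)$, so $Y_j\in B$. Therefore $H_1$ is vacant, or
$H_{\theta(Y_j)}$ is vacant for some $j\geq2$ with $Y_j\in B$. Taking a union
bound and conditioning on $Y_j$, we get
\begin{multline*}
p_n(x)\leq\bigl(1-\mu(H_1)\bigr)^{n-1}\\
+(n-1)\int_B\bigl(1-\mu(H_{\theta(y)})\bigr)^{n-2}\,d\mu(y).
\end{multline*}
By \eqref{eq:void}, the right side tends to $e^{-2\tau}+\tau e^{-2\tau}$.
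\end{proof}

\begin{lemma}\label{lem:lower}
In every corner limit,
\[
\liminf p_n(x)\geq e^{-\tau d^d/d!}.
\]
\end{lemma}

\begin{proof}
As in \cite{hsiao2016}, take the simplex
$A=\{y:y_i>0,\ \sum_iy_i/x_i<d\}$. It lies in $(0,d\cdot x)$ and has volume
$(d^d/d!)\,v(x)$. If it is vacant, then $x$ is optimal for the weights
$\alpha_i=1/x_i$. So $p_n(x)\geq(1-\mu(A))^{n-1}$, and \eqref{eq:void} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
The bounds in Lemmas~\ref{lem:upper} and~\ref{lem:lower} integrate over
$(0,\infty)$ to $3/4$ and $d!/d^d$. Apply Proposition~\ref{prop:average}.
\end{proof}

The Scalarization Gap Theorem is now proved. Only the supplement on large $d$
remains.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Write $u_j=y_j/x_j$. Let $A_i\subset(0,d\cdot x)$ be the set of
$y\in(0,\infty)^d$ with $\sum_ju_j<d$ and $u_j<1$ for all $j\neq i$.
Integrating out $u_i$ gives
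\[
|A_i|=\Bigl(d-\frac{d-1}{2}\Bigr)v(x)=\frac{d+1}{2}\,v(x).
\]
Suppose that $Y_1=x$ is optimal for $\alpha$. Put $\beta_j=\alpha_jx_j$, and
let $\beta_i$ be the smallest of these numbers. For $y\in A_i$,
\begin{multline*}
\alpha\cdot(y-x)=\beta_i\Bigl(\sum_ju_j-d\Bigr)\\
+\sum_{j\neq i}(\beta_j-\beta_i)(u_j-1)<0,
\end{multline*}
because the coefficients are non-negative and not all zero. Hence one of
$A_1,\dots,A_d$ is vacant. By \eqref{eq:void}, in every corner limit,
\[
\limsup p_n(x)\leq\min\bigl\{1,\ d\,e^{-(d+1)\tau/2}\bigr\}.
\]
The right side integrates to $2(1+\log d)/(d+1)$.
Proposition~\ref{prop:average} and Theorem~\ref{thm:K} complete the proof.
\end{proof}

\end{document}
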